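# Fast Last-Iterate Convergence of Plain Stochastic Gradient Descent Ascent for Problems without Bilinear Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsmooth convex-concave problems with a primal error bound and a uniformly concave dual, rates faster than $O(1/\sqrt T)$ have been obtained by restarting from averages, projecting onto shrinking balls and recomputing the dual variable exactly. We show that none of these operations is needed. If plain stochastic gradient descent ascent keeps its dual step size fixed and periodically halves its primal step size, then its last iterate attains the optimal rate for the primal objective gap, up to logarithmic factors. The step sizes do not depend on the exponent or the constant of the error bound. The exponent of the rate is never smaller than the one proved for the restarted method, and it is larger for almost all parameter values. The proof rests on an estimate showing that the primal iterates cannot oscillate much unless the dual iterates do.

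## 1 Introduction

We consider the convex-concave problem
$$\min_{x\in X}\max_{y\in Y}\ f(x,y):=y^\top\ell(x)-\phi^*(y)+g(x),\tag{1}$$
whose primal objective is $P(x)=\phi(\ell(x))+g(x)$. The map $\ell$ need not be affine or smooth, and $\phi$ need not be decomposable. Distributionally robust learning with the hinge loss is a typical example. The simplest method for (1) is stochastic gradient descent ascent (SGDA),
$$x_{t+1}=\Pi_X(x_t-\eta\nabla_{x,t}),\qquad y_{t+1}=\Pi_Y(y_t+\gamma\nabla_{y,t}),\tag{2}$$
where $\nabla_{x,t},\nabla_{y,t}$ are stochastic subgradients at $(x_t,y_t)$. Its classical guarantee is $O(1/\sqrt T)$ for the averaged iterate.

Yan, Xu, Lin, Zhang and Yang (2019) obtained the faster rate $\widetilde O(T^{-1/(2(1-v\theta))})$ when $P$ has an error bound with exponent $\theta$ and $\nabla\phi$ is Hölder continuous with exponent $v$. Their restarted stochastic primal-dual algorithm (RSPD) changes (2) in four ways. In every epoch it restarts $x$ from an average, resets $y$ to the exact maximizer $\mathcal A(x)=\arg\max_y f(x,y)$, confines both variables to shrinking balls, and halves both step sizes. This raises **a natural question**: which of these changes produces the fast rate, and can the iterates of (2) reach it by themselves?

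**Our main result** is that halving the primal step size is enough. With the dual step size held fixed and no other change to (2), the last iterate satisfies $\mathbb E[P(x_T)-P^*]=\widetilde O(T^{-\alpha(\theta,v)})$, where
$$\alpha(\theta,v)=\begin{cases}\dfrac1{2(1-\theta)},&0\le\theta\le\frac v{1+v},\\[2mm]\dfrac{1+v}2,&\frac v{1+v}\le\theta\le\frac1{1+v},\\[2mm]\dfrac v{2(1-\theta)},&\frac1{1+v}\le\theta<1.\end{cases}\tag{3}$$
For $v\in(0,1]$, this equals the exponent of RSPD when $v=1$ or $\theta\in\{0,\frac1{1+v}\}$, and it is strictly larger otherwise. When $\theta=1$, a number of iterations polylogarithmic in $1/\epsilon$ gives error $\epsilon$ for every $v>0$, whereas the bound for RSPD is $\widetilde O(\epsilon^{-2(1-v)})$.

A single schedule attains (3) for all $\theta$, and no method that uses only stochastic subgradients has a better exponent. The unequal treatment of the two step sizes matters. With equal step sizes, the last iterate can be slower than $1/\sqrt T$ even without noise.

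## 2 Related Work

The $O(1/\sqrt T)$ rate for averaged SGDA is due to Nemirovski et al. (2009). The closest follow-up to RSPD is Epoch-GDA (Yan et al., 2020). It removes the exact dual updates and attains $O(1/T)$ for the duality gap. However, it keeps the averaging and the balls, and it requires $f(\cdot,y)$ to be strongly convex for every $y$. Zhao (2019) gives multi-stage methods for smooth problems.

Convergence rates for descent ascent itself without primal strong convexity are known under smoothness. Du and Hu (2019) prove linear convergence for a bilinear coupling of full column rank. Yang, Kiyavash and He (2020) prove $O(1/T)$ for alternating SGDA under a two-sided Polyak–Łojasiewicz condition. In continuous time, curvature in one variable is known to give asymptotic stability (Cherukuri et al., 2017; Goebel, 2017), and our Lemma 2 can be viewed as a quantitative stochastic counterpart. Without curvature, Zheng, Li and So (2026) obtain last-iterate rates of about $T^{-1/4}$ by perturbing the problem. To our knowledge, no fast last-iterate rate was known for nonsmooth SGDA under an error bound on $P$ alone, even for $\theta=1/2$ and $v=1$.

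We borrow several ideas from minimization. Comparing late iterates with an earlier one is due to Shamir and Zhang (2013). Passing from the best time of one epoch to the next follows Jain, Nagaraj and Netrapalli (2019). Section 4.2 uses the sharpness of a convex function outside a sublevel set (Yang and Lin, 2018), geometric step decay for sharp functions (Davis et al., 2019), and a moment generating function recursion as in Harvey et al. (2019). Adaptation to unknown growth in minimization goes back to Juditsky and Nesterov (2014). The exponent $\frac1{2(1-\theta)}$ was shown to be optimal for minimization by Ramdas and Singh (2012).

## 3 Preliminaries

Norms are Euclidean and $\Pi$ denotes projection. We write $P(x)=\max_{y\in Y}f(x,y)$, with minimum $P^*$ and optimal set $X^*$. Let $\mathcal F_t$ be the history before the oracle call at $(x_t,y_t)$. The notation $\widetilde O$ hides logarithmic factors.

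**Assumption 1.**

1. $X$ and $Y$ are compact and convex, with diameters $D_X>0$ and $D_Y$. The function $f$ is continuous, convex in $x$ and concave in $y$.
2. At any query point, $\|\nabla_{x,t}\|\le M$ and $\|\nabla_{y,t}\|\le B$. The conditional means $\partial_{x,t}$ and $\partial_{y,t}$ given $\mathcal F_t$ are a subgradient of $f$ in $x$ and a supergradient of $f$ in $y$.
3. There are $\lambda>0$ and $p\ge2$ such that every supergradient $\partial$ of $f(x,\cdot)$ at $y$, relative to $Y$, satisfies $f(x,y')\le f(x,y)+\langle\partial,y'-y\rangle-\frac\lambda2\|y'-y\|^p$ for all $y'\in Y$. We put $v=1/(p-1)$ and $L=\lambda^{-v}$.
4. For some $G>0$, the function $f(\cdot,y)-f(\cdot,y')$ is $G\|y-y'\|$-Lipschitz for all $y,y'\in Y$.
5. There are $c>0$ and $\theta\in[0,1]$ with $\operatorname{dist}(x,X^*)\le c\,(P(x)-P^*)^\theta$ on $X$.

**Remark.** For problem (1), condition 3 is the uniform convexity of $\phi^*$, and condition 4 holds if $\ell$ is $G$-Lipschitz. We make no other use of the form of $f$. Yan et al. (2019) allow unbounded $X$ and impose the error bound only on a sublevel set. On a compact $X$, a bound on a fixed sublevel set extends to all of $X$ with a larger $c$. Likewise, a bound with $\theta>1/2$ implies one with exponent $1/2$.

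By condition 2, $P$ and each $f(\cdot,y)$ are $M$-Lipschitz, and each $f(x,\cdot)$ is $B$-Lipschitz. By the minimax theorem and condition 3, the set of saddle points is $X^*\times\{y^*\}$ for a single $y^*$. Zero is a supergradient at a maximizer, so for all $x\in X$, $y\in Y$ and $x^*\in X^*$,
$$f(x,y^*)\ge P^*,\qquad f(x^*,y)\le P^*-\tfrac\lambda2\|y-y^*\|^p,\qquad \tfrac\lambda2\|\mathcal A(x)-y^*\|^p\le P(x)-P^*.\tag{4}$$
Since projections are nonexpansive, the updates (2) satisfy, for all $u\in X$ and $y\in Y$,
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2+2\eta\langle\nabla_{x,t},u-x_t\rangle+\eta^2M^2,\tag{5}$$
$$\|y_{t+1}-y\|^2\le\|y_t-y\|^2-2\gamma\langle\nabla_{y,t},y-y_t\rangle+\gamma^2B^2.\tag{6}$$

## 4 Main Results

We first prove the first two cases of (3), and then the third case for the same algorithm. Finally we combine the two results and give lower bounds.

### 4.1 Plain SGDA under the Error Bound Condition

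---

**Algorithm 1** SGDA with a decaying primal step size

1. Input: any $x_0\in X$ and $y_0\in Y$, a power of two $m\ge2$, and an integer $S\ge\log_2m$.
2. Let $K$ be the least power of two with $K\ge2^{13}S$. Set $N=K^2m$ and $T=SN$.
3. Set $\epsilon_0=MD_X+BD_Y$, $\ \eta_s=2^{-s}\epsilon_0/(64M^2)$, $\ \sigma=L(B^2/m)^{(1+v)/2}$ and $\gamma=\sigma/B^2$.
4. For each epoch $s=0,\dots,S-1$ and each $t=sN,\dots,(s+1)N-1$, apply (2) with step sizes $\eta_s$ and $\gamma$.
5. Return $x_T$.

---

Two difficulties arise in the analysis. First, the usual distance to a saddle point decreases at a rate governed by $f(x_t,y^*)-f(x^*,y_t)$, which may not depend on $x_t$ at all. For $f=xy-|y|^p/p$ we have $f(\cdot,y^*)\equiv0$, and the iterates circle the solution. Second, the dual regret controls $P$ only at averages over long blocks, and the algorithm never moves to these averages. The trivial bound on the squared distance between an iterate and the average of its block of length $\tau$ is $\eta^2M^2\tau^2$. We need a bound that is linear in $\tau$.

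Put $\tau=Km$, so that $N=K\tau$, and put $r_\circ=\gamma B\sqrt m$. The choice of $\gamma$ gives $\gamma m\lambda r_\circ^{p-2}=1$ and $r_\circ^2=\gamma m\sigma$. Treating $r\ge r_\circ$ and $r\le r_\circ$ separately, we obtain
$$\frac{r^2}{2\gamma}\le m\Big(\frac\lambda2r^p+\sigma\Big)\qquad\text{for all }r\ge0.\tag{7}$$
Define the deterministic sequences
$$q_t=\frac{\mathbb E\|y_t-y^*\|^2}{2\gamma},\qquad h_t=\mathbb Ef(x_t,y_t)-P^*,\qquad a_t=h_t+q_t-q_{t+1}+\tfrac32\sigma .$$

**Lemma 1.** *For all $t<T$, we have $a_t\ge\sigma$ and $q_t\le ma_t$.*

*Proof.* Take expectations in (6) with $y=y^*$ and use condition 3:
$$\mathbb E\big[f(x_t,y^*)-f(x_t,y_t)+\tfrac\lambda2\|y_t-y^*\|^p\big]\le q_t-q_{t+1}+\sigma/2 .$$
By (4), $a_t\ge\sigma+\frac\lambda2\mathbb E\|y_t-y^*\|^p$. Now apply (7). ∎

Call a time $t$ in epoch $s$ **$w$-good** if $t+2\tau\le(s+1)N$ and
$$a_t+\dots+a_{t+k-1}\le kw\qquad\text{for }k=1,\dots,2\tau .$$
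Let $w_s$ be the least $w$ for which epoch $s$ contains a $w$-good time. These notions are used only in the analysis. The next lemma is the key estimate, and it is proved in Appendix A.

**Lemma 2.** *Let $t$ be a $w$-good time in epoch $s$, with $w\ge\eta_sM^2$. There is a deterministic time $t'>t$ in epoch $s$ such that the average $u$ of $x_t,\dots,x_{t'-1}$ satisfies*
$$\mathbb EP(u)-P^*\le\Big(1+\frac{26}K\Big)w,\qquad\mathbb E\|x_{t'}-u\|^2\le900\,\eta_s\tau w,\qquad q_{t'}\le2mw .$$

Thus the iterate is already close to the point from which RSPD would restart. This yields two recursions, proved in Appendix B. The first says that accuracy is nearly preserved from one epoch to the next. The second gives progress while $\eta_s$ is large.

**Lemma 3.** *Let $s\le S-2$ and $w=w_s+\eta_sM^2$. Then*
$$w_{s+1}\le\Big(1+\frac{1000}K\Big)w_s+5\sigma+5\eta_sM^2.\tag{8}$$
*If $\theta\le1/2$, then also*
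$$w_{s+1}\le\frac w4+5\sigma+2\eta_sM^2+\frac{5c^2w^{2\theta}}{\eta_sN}.\tag{9}$$

**Theorem 1.** *Suppose that conditions 1, 2, 3 and 5 of Assumption 1 hold with $\theta\le1/2$. For an absolute constant $C$, the output of Algorithm 1 satisfies*
$$\mathbb E[P(x_T)-P^*]\le C\left[\Big(\frac{c^2M^2}N\Big)^{\frac1{2(1-\theta)}}+SL\Big(\frac{B^2}m\Big)^{\frac{1+v}2}+N\epsilon_02^{-S}\right].$$

**Remark.** Take $S=(\log_2m)^2$. Then $T=O(m\log^6m)$ and the last term is negligible. If $P$ is $\mu$-strongly convex and $v=1$, the bound is $\widetilde O\big(M^2/(\mu T)+LB^2/T\big)$. The corresponding bound of Yan et al. (2019) is $O\big((M^2+L^2G^2B^2)/(\mu T)\big)$. We lose logarithmic factors, but our bound does not involve $G$.

*Proof.* The gap never exceeds $MD_X\le\epsilon_0$, so we may assume $\sigma\le\epsilon_0/4$. Put $\epsilon_s=2^{-s}\epsilon_0=64\eta_sM^2$.

We first record a covering bound. For every time $t'$ in epoch $s$,
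$$\sum_{j=t'}^{(s+1)N-1}a_j\ge w_s\big((s+1)N-t'-2\tau\big).\tag{10}$$
Indeed, by the minimality of $w_s$, every time $t\le(s+1)N-2\tau$ of the epoch begins an interval of length at most $2\tau$ on which $a$ has average at least $w_s$. Remove such intervals successively, starting at $t'$, until fewer than $2\tau$ terms remain. The remaining terms are nonnegative.

*The first epoch.* By (4), $\frac\lambda2\|y_0-y^*\|^p\le BD_Y$, so (7) gives $q_0\le m(\epsilon_0+\sigma)$. Summing (5) with $u\in X^*$ and using (10),
$$w_0(N-2\tau)\le\sum_{j<N}a_j\le\frac{D_X^2}{2\eta_0}+q_0+N\Big(\frac32\sigma+\frac{\eta_0M^2}2\Big)\le\frac{N\epsilon_0}2 .$$
Here we used $D_X^2/(2\eta_0)\le32\epsilon_0$. Hence $w_0\le\epsilon_0$.

*Progress.* Let $\epsilon_*=\max\{64\sigma,(2600c^2M^2/N)^{1/(2-2\theta)}\}$. Suppose $w_s\le\epsilon_s$ and $\epsilon_s\ge\epsilon_*$. Then $w\le\frac{65}{64}\epsilon_s$ in (9), and
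$$w_{s+1}\le\Big(\frac{65}{256}+\frac5{64}+\frac2{64}+\frac{325c^2M^2}{N\epsilon_s^{2-2\theta}}\Big)\epsilon_s\le\frac{\epsilon_s}2=\epsilon_{s+1}.$$
Let $s_1$ be the first epoch with $\epsilon_{s_1}<\epsilon_*$, or $S-1$ if there is none. By induction, $w_{s_1}\le\epsilon_{s_1}\le\max\{\epsilon_*,\epsilon_{S-1}\}$.

*The remaining epochs.* Since $(1+1000/K)^S\le2$, iterating (8) gives
$$w_{S-1}\le2\big(w_{s_1}+5S\sigma+10\eta_{s_1}M^2\big)\le3\epsilon_{s_1}+10S\sigma .$$
Apply Lemma 2 in the last epoch with $w=w_{S-1}+\eta_{S-1}M^2$. The point $u$ is an average of iterates of that epoch, so $\|x_T-u\|\le N\eta_{S-1}M$. Therefore
$$\mathbb E[P(x_T)-P^*]\le2w_{S-1}+(N+2)\eta_{S-1}M^2,$$
which proves the theorem. ∎

### 4.2 Faster Rates under Sharper Growth

The term $S\sigma$ in Theorem 1 comes from the noise of the dual iterates, which persists because $\gamma$ is fixed. When $\theta>1/(1+v)$, the primal gap nevertheless falls far below $\sigma$. The reason is that an error in $y$ only tilts $f(\cdot,y)$, and a small tilt barely moves the minimizer of a sharply growing function.

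**Theorem 2.** *Suppose that Assumption 1 holds with $\theta>1/(1+v)$. There are $C$ and $m_0$, depending only on the constants in Assumption 1, with the following property. If $m\ge m_0$ and $(\log_2m)^2\le S\le m^{v/4}$, then the output of Algorithm 1 satisfies*
$$\mathbb E[P(x_T)-P^*]\le C\left[\Big(\frac{S^3}{m^v}\Big)^{\frac1{2(1-\theta)}}+T^22^{-S}\right],$$
*where the first term is omitted if $\theta=1$.*

**Remark.** For $\theta=1$, take $S$ to be a sufficiently large multiple of $\log(1/\epsilon)$ and $m$ of order $S^{4/v}$. Then $T=O(\log^{3+4/v}(1/\epsilon))$ iterations give expected error $\epsilon$.

*Proof.* Below, $C$ denotes various constants of the stated kind, and $m$ is sufficiently large. Put
$$F(x)=f(x,y^*)-P^*,\qquad d(x)=\operatorname{dist}(x,X^*),\qquad\kappa=\frac{1-\theta}\theta<v .$$
Compare $x$ with its projection onto $X^*$. Condition 4 and (4) give
$$f(x,y)-f(x,y^*)\le G\,d(x)\|y-y^*\|-\tfrac\lambda2\|y-y^*\|^p.\tag{11}$$
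Maximizing over $y$ yields $P(x)-P^*\le F(x)+2L(Gd(x))^{1+v}$. Since $1+v>1/\theta$, the error bound gives $F(x)\ge\frac12(d(x)/c)^{1/\theta}$ whenever $d(x)$ is below a positive constant. Convexity of $F$ along the segment from $x$ to its projection extends this to the bounded set $X$, with a smaller constant. Hence there is a constant $\mu>0$ such that, on $X$,
$$F(x)\ge\mu\,d(x)^{1/\theta}\qquad\text{and}\qquad P(x)-P^*\le CF(x).\tag{12}$$
The second inequality uses $d^{1+v}\le Cd^{1/\theta}$.

Define
$$R_s=64\eta_sM\sqrt{NS},\qquad\rho=64\gamma B\sqrt{NS},\qquad b=\frac\mu{32G}.$$
Then $\rho\le CS^{3/2}m^{-v/2}$, which tends to zero as $m\to\infty$. Let $d_*=(\rho/b)^{1/\kappa}$ if $\theta<1$, and $d_*=0$ if $\theta=1$. Put
$$\bar R_s=\max\{R_s,d_*\},\qquad\rho_s=b\bar R_s^\kappa,\qquad X'=\{x\in X:F(x)\le\mu d_*^{1/\theta}\}.$$
Note that $\rho_s\ge\rho$ and $\rho_{s+1}\ge\rho_s/2$. We track $\delta_t=\operatorname{dist}(x_t,X')$ and $r_t=\|y_t-y^*\|$ through two lemmas, proved in Appendices C and D.

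**Lemma 4.** *There is an epoch $s_0\le S-2$ with $\eta_{s_0}\le C\gamma$ such that, with probability at least $1-e^{-S}$, we have $\delta_t\le R_{s_0+1}$ and $r_t\le\rho$ at $t=(s_0+1)N$.*

**Lemma 5.** *Let $s>s_0$, and suppose that $\delta_t\le R_s$ and $r_t\le\rho_s$ at $t=sN$. With conditional probability at least $1-2N^2e^{-S}$, we have $\delta_t\le R_s/2$ and $r_t\le\rho_s/2$ at $t=(s+1)N$.*

By induction over the epochs, $\delta_T\le R_{S-1}$ with probability at least $1-3T^2e^{-S}$. On this event $F(x_T)\le\mu d_*^{1/\theta}+MR_{S-1}$, and (12) applies. Off this event the gap is at most $\epsilon_0$. The theorem follows because $R_{S-1}\le C\sqrt T\,2^{-S}$, and $d_*^{1/\theta}=(\rho/b)^{1/(1-\theta)}$ for $\theta<1$. ∎

### 4.3 Adaptivity and Lower Bounds

**Corollary 1.** *Under Assumption 1 with $\theta<1$, Algorithm 1 with $S=(\log_2m)^2$ satisfies $\mathbb E[P(x_T)-P^*]=\widetilde O(T^{-\alpha(\theta,v)})$.*

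**Remark.** The schedule depends on the horizon and on $M,B,L,v,D_X,D_Y$. It does not depend on $\theta$, $c$ or $G$. For unknown $\theta$, the adaptive variant of RSPD is analyzed only for $v=1$. Its guarantee there is of order $\epsilon^{-2}$ times the squared size of a level set.

*Proof.* For $\theta\le1/(1+v)$, apply Theorem 1 with exponent $\min\{\theta,1/2\}$. For larger $\theta$, apply Theorem 2. ∎

A standard two-point argument, given in Appendix E, shows that returning the last iterate of (2) loses nothing in the exponent.

**Proposition 1.** *Fix $v\in(0,1]$ and $\theta\in(0,1)$. For every method making $T$ stochastic subgradient calls, there is an instance of (1) on which its expected gap is $\Omega(T^{-\alpha(\theta,v)})$. The instance satisfies Assumption 1 with constants independent of $T$.*

Our last result concerns equal step sizes, which RSPD uses when $M=B$.

**Proposition 2.** *Let $p>2$, $X=Y=[-1,1]$ and $f(x,y)=xy-|y|^p/p$, with exact gradients. For every $T\ge2$ and every sequence of step sizes with $\eta=\gamma$ at each step, there is a starting point from which (2) gives*
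$$P(x_T)-P^*\ge\tfrac18\,T^{-\frac{v(1+v)}{2(1-v)}}.$$

**Remark.** For $p=4$ this lower bound is of order $T^{-1/3}$. Algorithm 1 attains $\widetilde O(T^{-2/3})$ on the same problem from every starting point.

*Proof.* Here $P(x)=|x|^{1+v}/(1+v)$. Put $r=T^{-1/(2(p-2))}$ and $z_T=(r/2,0)$. We construct the trajectory backwards. Before projection, a step maps $z=(x,y)$ to $Qz-\eta\psi(z)$, where
$$Qz=(x-\eta y,\ y+\eta x),\qquad\psi(z)=(0,|y|^{p-2}y).$$
Note that $\|Qz\|=\sqrt{1+\eta^2}\,\|z\|$.

Given $z_{t+1}$, let $\varrho=\|z_{t+1}\|/\sqrt{1-1/T}$, and suppose $\varrho\le r$. For $\|z\|\le\varrho$ we have $\|\psi(z)\|\le\varrho/\sqrt T$. By the Cauchy–Schwarz inequality,
$$\big\|Q^{-1}(z_{t+1}+\eta\psi(z))\big\|\le\varrho\,\frac{\sqrt{1-1/T}+\eta/\sqrt T}{\sqrt{1+\eta^2}}\le\varrho .$$
Brouwer's theorem therefore gives a preimage $z_t$ with $\|z_t\|\le\varrho$. Since $(1-1/T)^{T/2}\ge1/2$, the condition $\varrho\le r$ holds at all $T$ steps, and the projections are inactive. Finally, $P(x_T)\ge r^{1+v}/8$ and $1/(p-2)=v/(1-v)$. ∎

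## 5 Applications

**Distributionally robust optimization.** Let $f(x,y)=\sum_iy_i\ell_i(x)-\lambda_1\sum_i|ny_i-1|^p+g(x)$. Here the $\ell_i$ are hinge losses, $Y$ is the simplex, and $X$ is a ball containing the minimizers. For $p=2$, Yan et al. (2019) show that $\theta=1/2$ under both squared $\ell_2$ and $\ell_1$ regularization. The last iterate of SGDA therefore has rate $\widetilde O(1/T)$, and the passes over the data that compute $\mathcal A(x)$ are unnecessary. For $p=3$ with squared $\ell_2$ regularization, our rate is $\widetilde O(T^{-3/4})$, against $\widetilde O(T^{-2/3})$ for RSPD. The constants of both methods depend on $n$.

**AUC maximization.** In the min-max formulation with the square loss, $f$ is strongly concave in a scalar dual variable. This variable can be restricted to an interval containing all best responses. Under an $\ell_1$ ball constraint, $\theta=1/2$ (Liu et al., 2018). The last iterate again has rate $\widetilde O(1/T)$, without knowledge of the error bound constant.

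## 6 Conclusion

Under a primal error bound and uniform concavity in the dual variable, the last iterate of plain SGDA attains the optimal exponent for the primal gap and adapts to the error bound. The guarantees are for a horizon fixed in advance, and the dual step size depends on the dual curvature. Our constants and logarithmic factors are large, and we make no claim about practical performance. Whether the logarithmic factors can be removed remains open.

## Appendix A. Proof of Lemma 2

Write $\eta=\eta_s$ and $\tau=2^J$. Since $t$ is $w$-good, Lemma 1 gives $\sigma\le w$ and $q_t\le mw$. For each $i=0,\dots,J$, the first $2^{i+1}$ terms of $a$ from time $t$ are nonnegative and sum to at most $2^{i+1}w$. So there is an integer $k_i\in[2^i,2^{i+1})$ with $a_{t+k_i}\le2w$, and hence $q_{t+k_i}\le2mw$.

Let $u_i$ be the average of $x_t,\dots,x_{t+k_i-1}$. We take $t'=t+k_J$ and $u=u_J$. This gives the third claim.

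**The value at an average.** Let $y$ be any random point of $Y$, possibly depending on the whole run, and put $q(y)=\mathbb E\|y-y^*\|^2/(2\gamma)$. Let $k=k_i$ and $\nu_j=\partial_{y,j}-\nabla_{y,j}$. With sums over $t\le j<t+k$, convexity and concavity give
$$kf(u_i,y)-\sum_jf(x_j,y_j)\le\sum_j\langle\nabla_{y,j},y-y_j\rangle+\Big\langle\sum_j\nu_j,\,y-y_t\Big\rangle+\sum_j\langle\nu_j,y_t-y_j\rangle .$$
By (6), the first term on the right is at most $\|y-y_t\|^2/(2\gamma)+k\sigma/2$. The second is at most $\|y-y_t\|^2/(2\gamma)+\frac\gamma2\|\sum_j\nu_j\|^2$, and $\mathbb E\|\sum_j\nu_j\|^2\le kB^2$. The third has mean zero. Thus
$$k\big(\mathbb Ef(u_i,y)-P^*\big)\le\sum_jh_j+k\sigma+4q_t+4q(y)\le\sum_ja_j+3q_t+q_{t+k}+4q(y),$$
and so
$$\mathbb Ef(u_i,y)-P^*\le w+\frac{5mw+4q(y)}{k_i}.\tag{13}$$
Take $i=J$ and $y=\mathcal A(u)$, and put $\Delta=\mathbb EP(u)-P^*$. By (4) and (7), $q(y)\le m(\Delta+w)$. Since $k_J\ge Km$, we get $\Delta\le w+(9w+4\Delta)/K$. This implies the first claim.

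**The distance to an average.** Let
$$V_i=\frac1{k_i}\sum_{j=t}^{t+k_i-1}\mathbb E\|x_j-u_i\|^2,$$
so that $V_0=0$. We show that $V_i$ grows slowly as the window doubles. Put $k_{J+1}=k_J$. Fix $i\le J$, write $k=k_i$, and take times $j,l$ with $t\le j<t+k\le l\le t+k_{i+1}$. Then $l-j\le k_{i+1}\le4k$.

Let $\nu'_n=\nabla_{x,n}-\partial_{x,n}$. Summing (5) over $j\le n<l$ with comparator $u_i$ gives
$$\begin{aligned}\|x_l-u_i\|^2\le{}&\|x_j-u_i\|^2+4k\eta^2M^2+2\eta\sum_n\big[f(u_i,y_n)-f(x_n,y_n)\big]\\&+2\eta\Big\langle\sum_n\nu'_n,\,u_i-x_j\Big\rangle+2\eta\sum_n\langle\nu'_n,x_j-x_n\rangle .\end{aligned}$$
The last sum has mean zero. We bound the other terms in expectation as follows.

- By (13) with $y=y_n$, and since $\sum_nq_n\le mk_{i+1}w\le4kmw$, we have $\sum_n(\mathbb Ef(u_i,y_n)-P^*)\le4kw+36mw$.
- Since $a_n\ge\sigma$, we have $-\sum_nh_n\le q_j+(l-j)\sigma/2\le q_j+2kw$.
- By the Cauchy–Schwarz inequality, $\mathbb E\langle\sum_n\nu'_n,u_i-x_j\rangle\le2M\sqrt k\,(\mathbb E\|u_i-x_j\|^2)^{1/2}$.

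Now average over $j$. The average of $q_j$ is at most $mw$. Using Jensen's inequality and $\eta M^2\le w$,
$$\begin{aligned}\mathbb E\|x_l-u_i\|^2&\le V_i+4\sqrt{\eta kwV_i}+16\eta kw+74\eta mw\\&\le\big(\sqrt{V_i}+4\sqrt{\eta k_iw}\big)^2+74\eta mw=:U_i .\end{aligned}$$
An average minimizes the sum of squared distances. So for $i<J$, replacing $u_{i+1}$ by $u_i$ in the definition of $V_{i+1}$ gives $V_{i+1}\le\max\{V_i,U_i\}=U_i$. By induction,
$$\sqrt{U_i}\le4\sqrt{\eta w}\sum_{i'\le i}\sqrt{k_{i'}}+\sqrt{74(i+1)\eta mw}.$$
We have $\sum_{i\le J}\sqrt{k_i}\le5\sqrt\tau$. Also $J+1=\log_2(2Km)\le K$, so $(J+1)m\le\tau$. Hence $\sqrt{U_J}\le30\sqrt{\eta\tau w}$. The case $i=J$, $l=t'$ is the second claim. ∎

## Appendix B. Proof of Lemma 3

Apply Lemma 2 in epoch $s$ with $w=w_s+\eta_sM^2$ to obtain $t'$ and $u$. Let $u'\in X$ be any $\mathcal F_{t'}$-measurable point, and let
$$Z\ge\mathbb EP(u')-P^*+\tfrac32\sigma+\tfrac12\eta_sM^2 .$$
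Sum (5) with comparator $u'$ from $t'$ to the end of epoch $s+1$, take expectations, and divide by $\eta_s$. The steps of epoch $s$ receive weight 2, and those of epoch $s+1$ receive weight 1. With these weights, the terms $q_j-q_{j+1}$ sum to at most $2q_{t'}\le\tau w$. Since $f(u',y_j)\le P(u')$, we obtain
$$2\sum_{j=t'}^{(s+1)N-1}(a_j-Z)+\sum_{j=(s+1)N}^{(s+2)N-1}(a_j-Z)\le\frac{\mathbb E\|x_{t'}-u'\|^2}{\eta_s}+\tau w.\tag{14}$$

For (8), take $u'=u$ and $Z=w_s+26w/K+\frac32(\sigma+\eta_sM^2)$. By (10), the left side of (14) is at least
$$-2N(Z-w_s)-4\tau w_s+(N-2\tau)w_{s+1}-NZ .$$
The right side is at most $901\tau w$. Dividing by $N=K\tau$,
$$\Big(1-\frac2K\Big)w_{s+1}\le w_s+\frac{983w}K+\frac92(\sigma+\eta_sM^2).$$
This gives (8), because $K\ge2^{13}$.

For (9), take $u'=\Pi_{X^*}(u)$ and $Z=\frac32\sigma+\frac12\eta_sM^2$. Since $2\theta\le1$, the error bound and Jensen's inequality give
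$$\mathbb E\|u-u'\|^2\le c^2(2w)^{2\theta}\le2c^2w^{2\theta}.$$
Thus $\mathbb E\|x_{t'}-u'\|^2\le1800\eta_s\tau w+4c^2w^{2\theta}$. By (10) and $a_j\ge0$, inequality (14) yields
$$(N-2\tau)w_{s+1}\le3NZ+1801\tau w+4c^2w^{2\theta}/\eta_s .$$
Dividing by $N-2\tau$ gives (9). ∎

## Appendix C. Proof of Lemma 4

Since $1/\theta<2$, (12) gives $F\ge\mu'd^2$ on $X$, with $\mu'=\mu D_X^{1/\theta-2}$. Put $\bar\eta=\max\{\sigma/M^2,1/(2\mu'm)\}$. As $\gamma m\ge LB^{v-1}$, we have $\bar\eta\le C\gamma$. For large $m$, $\eta_0\ge\bar\eta>\eta_{S-1}$. Let $s_0$ be the last epoch with $\eta_{s_0}\ge\bar\eta$, and write $\eta=\eta_{s_0}<2\bar\eta$.

During this epoch let $W_t=d(x_t)^2+(\eta/\gamma)r_t^2$ and $x_t^*=\Pi_{X^*}(x_t)$. By convexity, concavity, (4) and (7),
$$\langle\partial_{x,t},x_t-x_t^*\rangle+\langle\partial_{y,t},y^*-y_t\rangle\ge f(x_t,y^*)-f(x_t^*,y_t)\ge\mu'd(x_t)^2+\frac{r_t^2}{2\gamma m}-\sigma .$$
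Combining this with (5), (6) and $\eta\ge\bar\eta$ gives
$$W_{t+1}\le(1-1/m)W_t+4\eta^2M^2+\zeta_t .$$
Here $\zeta_t$ has conditional mean zero and $|\zeta_t|\le4\eta(Md(x_t)+Br_t)$, so $\zeta_t^2\le32\eta^2M^2W_t$.

Let $\beta=1/(32m\eta^2M^2)$. Hoeffding's lemma gives $\mathbb E[e^{\beta\zeta_t}\mid\mathcal F_t]\le e^{\beta W_t/(2m)}$. By Jensen's inequality,
$$\log\mathbb Ee^{\beta W_{t+1}}\le\Big(1-\frac1{2m}\Big)\log\mathbb Ee^{\beta W_t}+\frac1{8m}.$$
At the start of the epoch, $\beta W_t\le Cm$. After $N=K^2m$ steps we therefore have $\log\mathbb Ee^{\beta W_t}\le Cme^{-K^2/2}+\frac14\le1$. By Markov's inequality, $W_t\le64Sm\eta^2M^2$ with probability at least $1-e^{-S}$. On this event,
$$\delta_t\le d(x_t)\le8\eta M\sqrt{Sm}\le R_{s_0+1},\qquad r_t^2\le64Sm\gamma\eta M^2\le CSm\gamma^2\le\rho^2 .$$
The last inequality holds because $K\to\infty$ as $m\to\infty$. ∎

## Appendix D. Proof of Lemma 5

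In epoch $s$, each of the processes $\delta_t/R_s$ and $r_t/\rho_s$ changes by at most $1/(64\sqrt{NS})$ per step. We claim that, while both are at most 2, either one that is at least $1/4$ has conditional drift at most $-1/N$. We use the inequality $z'-z\le(z'^2-z^2)/(2z)$, valid for $z>0$.

**Primal drift.** Suppose $\delta_t\ge R_s/4$ and $r_t\le2\rho_s$. Put $F_*=\mu d_*^{1/\theta}$. Convexity along the segment from $x_t$ to $\Pi_{X^*}(x_t)$ gives $\delta_t\le(1-F_*/F(x_t))\,d(x_t)$. Hence, by (12),
$$\frac{F(x_t)-F_*}{\delta_t}\ge\frac{F(x_t)}{d(x_t)}\ge\mu^\theta F(x_t)^{1-\theta}\ge\mu\max\{d_*,\delta_t\}^\kappa\ge\frac\mu4\bar R_s^\kappa=8G\rho_s .$$
For $u=\Pi_{X'}(x_t)$, condition 4 then gives
$$f(x_t,y_t)-f(u,y_t)\ge F(x_t)-F_*-Gr_t\delta_t\ge6G\rho\,\delta_t .$$
By (5), the drift of $\delta_t/R_s$ is at most
$$-\frac{6\eta_sG\rho}{R_s}+\frac{2\eta_s^2M^2}{R_s^2}=-\frac{6GB\gamma}M+\frac1{2048NS}\le-\frac1N .$$
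The last step holds for large $m$, because $\gamma N\ge K^2LB^{v-1}$.

**Dual drift.** Suppose $r_t\ge\rho_s/4$ and $\delta_t\le2R_s$. Every point of $X'$ is within $d_*$ of $X^*$, so $d(x_t)\le3\bar R_s$. Also $r_t^{p-1}\ge(b/4)^{1/v}\bar R_s^{\kappa/v}$. We have $\kappa/v<1$, and $\bar R_s\le\max\{C\rho,d_*\}$ tends to zero uniformly in $s>s_0$. So for large $m$, $Gd(x_t)\le\frac\lambda4r_t^{p-1}$. Moreover, $r_t\ge\rho/4\ge2r_\circ$. By (11),
$$f(x_t,y^*)-f(x_t,y_t)\ge\frac\lambda4r_t^p\ge\frac{r_t^2}{4\gamma m}.$$
By (6), the drift of $r_t$ is at most
$$-\frac{r_t}{4m}+\frac{r_\circ^2}{2mr_t}\le-\frac{r_t}{8m}\le-\frac{\rho_s}N .$$
This proves the claim.

**Concentration.** By Azuma's inequality and a union bound, the following holds with probability at least $1-2N^2e^{-S}$: for both normalized processes, the centered increments sum to at most $1/8$ over every subinterval of the epoch.

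Work on this event, and suppose that both processes have been at most 2 before time $t$. A process that has stayed at least $1/4$ since time $sN$ is at most $9/8-(t-sN)/N$ at time $t$. Otherwise, counting from its last visit below $1/4$, it is at most $1/4+1/64+1/8<1/2$. By induction on $t$, both processes stay below 2, and both end at most $1/2$. ∎

## Appendix E. Proof of Proposition 1

Let $X=[-\frac12,\frac12]$, $Y=[-1,1]$ and $\phi^*(y)=|y|^p/p$. Put $\beta=1/(4\sqrt T)$, $\kappa=(1-\theta)/\theta$ and
$$g_r(x)=\theta|x-r|^{1/\theta}+\theta|x+r|^{1/\theta}.$$
For a hidden sign $\omega\in\{\pm1\}$, we use the following instances in the three cases of (3).

1. Take $\ell=0$ and $g(x)=g_r(x)-\omega\beta x$, where $(2r)^\kappa=\beta$.
2. Take $\ell(x)=x-\omega\beta$ and $g=0$.
3. Take $\ell(x)=x-\omega\beta$ and $g=g_r$, where $r\in(0,\beta)$ solves $(2r)^\kappa=(\beta-r)^v$. Since $\kappa\le v$, we have $2r\le\beta-r$, and hence $2r\ge(2\beta/3)^{v/\kappa}$.

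In cases 1 and 3, the function $P(x)-\theta|x-\omega r|^{1/\theta}$ is convex and has derivative zero at $\omega r$. So $P(x)-P^*\ge\theta|x-\omega r|^{1/\theta}$. In case 2, $P(x)=|x-\omega\beta|^{1+v}/(1+v)$. In every case the error bound holds with $c=2$, and any $x$ with $\omega x\le0$ has gap $\Omega(\beta^{2\alpha(\theta,v)})$.

The oracle returns the gradient of $f$ with $\omega\beta$ replaced by a fresh random sign of mean $\omega\beta$. Thus we may take $M=B=3$ and $G=1$. The two laws of the $T$ random signs have Kullback–Leibler divergence $T\beta\log\frac{1+\beta}{1-\beta}\le3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. So for one value of $\omega$, the output satisfies $\omega x\le0$ with probability at least $1/4$. ∎
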